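# On the Near-Sufficiency of Mean-Type Observations in Inhomogeneous Network Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical models of large networks are usually fitted to a population average, because individual nodes cannot be recorded. Existing guarantees assume that the average identifies the distribution of the node parameters, and they do not say how much information averaging destroys. We show that, for finite-state Markov networks, it destroys almost none. Under an explicit visibility condition, the mean curve of a sparse or dense network identifies the entire distribution of its node rates. For every analytic hyperparameter family, least squares on a bounded number of noisy snapshots of the mean recovers the joint law of all $n$ node trajectories with bounded total relative entropy. For unrestricted distributions on networks of bounded in-degree, $O(\log n/\log\log n)$ snapshots are asymptotically as informative, in Le Cam's sense, as the complete histories of $n\exp(-C\log n/\log\log n)$ nodes. Both orders are optimal. In particular, the mean attains the minimax rates of complete observation for regular families, finite mixtures and general distributions.

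## I. Introduction

An epidemic is observed through its prevalence, and a neuronal population through its summed activity. The nodes that produce these signals differ from one another. A hierarchical model describes this by drawing the node parameters from a common distribution,
$$\theta_i\sim\mu_{\mathbf h},\qquad i=1,\dots,n,$$
and estimating the hyperparameter $\mathbf h$ from the averaged signal. The fitted network then serves as a substitute for the real one, as in digital models of the brain [2]. This practice relies on one macroscopic curve being enough to calibrate a microscopic model.

Yu, Hou, Wang, Zhang, Feng and Lu [1] studied this estimation problem as $n$ grows with the observation window fixed. They proved that least squares is consistent under mixing along a linear ordering of the nodes and pathwise Lipschitz dependence on $\mathbf h$. When the objective grows quadratically, their error radius is at best $n^{-1/4}$. They assume identifiability and examine it by simulation in their examples. Two questions remain. Does the mean determine the parameter distribution? How much more could be learned by recording every node?

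Earlier identifiability results rely on special structure. For independent lifetimes, the survival curve is a Laplace transform of the frailty distribution [3], [4], and a similar reduction holds for well-mixed deterministic epidemics [5]. Ensemble observability concerns uncoupled systems [6], [7]. On a sparse network with reinfection, the mean obeys no such closed equation. Some other kinds of heterogeneity, such as group size, are provably not identifiable from aggregate data [8]. Efficiency theory for interacting systems has been developed for fully observed trajectories [9], [10], and moment estimators for aggregate counts in particular parametric models [11]. We know of no earlier comparison between mean-type and complete observation of a hierarchical network.

We answer both questions for Markov jump networks, which include continuous-time Susceptible-Infected-Susceptible (SIS) models and finite-state spiking networks. Write $\ell_n=\log n/\log\log n$.

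1. The mean curve identifies the whole distribution, with a stability estimate that is uniform in $n$ (Theorem 1).
2. For analytic hyperparameter families, including singular ones, boundedly many snapshots of the mean suffice to simulate the complete record of any $n'=o(n)$ nodes, with vanishing total variation error (Theorem 2).
3. With no parametric model and bounded in-degree, $O(\ell_n)$ snapshots do the same for $n'=ne^{-C\ell_n}=n^{1-o(1)}$ (Theorem 3).
4. Neither occurrence of $\ell_n$ in item 3 can be replaced by $o(\ell_n)$ (Theorem 4).

Thus, for any bounded loss, whatever can be inferred from the individual histories of $n'$ nodes can also be inferred from the mean of $n$ nodes. The simulated network may have different connections and run for a longer fixed time.

The main step is a triangular relation. The $k$th derivative of the mean at time zero contains the $k$th moment of the unknown distribution with an explicit nonzero coefficient, and interactions contribute only lower moments. For bounded in-degree we invert this relation with only exponential loss. A second estimate shows that complete trajectories see the $k$th moment with the same factorial attenuation as the mean does.

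Several tools come from elsewhere. Moment matching is standard for independent mixtures, where the Wasserstein rates in our corollaries first appeared [12]–[14]. Short-time polynomial interpolation is used in Hamiltonian learning [15]. Finite generation of analytic ideals is the basis of Bautin's method [16], and related finiteness results are known for analytic system identification [17]. The variance bound uses Harris's graphical construction [18].

Section II defines the model and the two observation schemes. Section III proves the main results. Section IV applies them to epidemic and neuronal models, and Section V concludes. The Appendix contains three auxiliary proofs and a root-$n$ result for smooth differential equation networks.

## II. Problem Formulation

Let $\mathcal S$ be a finite set of node states and $\mathcal E$ a finite set of transition types. A type $e$ is a map from a source set $\mathcal S_e\subset\mathcal S$ into $\mathcal S\setminus\mathcal S_e$. For example, an infected node must recover before it can be infected again.

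A *channel* is a pair $\alpha=(i,e)$. For $s\in\mathcal S^n$, let $s^\alpha$ be the result of applying $e$ to $s_i$, with $s^\alpha=s$ if $s_i\notin\mathcal S_e$. The dynamics are
$$
s\to s^\alpha\ \text{ at rate }\ \theta_\alpha J_\alpha(s),\qquad
J_{i,e}(s)=\sum_{U\ni i}w_{i,U}\,\psi_{i,e,U}(s).\tag{1}
$$
Here $w_i$ is a probability vector on sets $U$ of nodes. The function $\psi_{i,e,U}$ takes values in $[0,1]$, depends only on $s_U$, and vanishes unless $s_i\in\mathcal S_e$. We call $J_\alpha$ the *drive*. The bound $J_\alpha\le1$ fixes the unit of time. The *environment* of node $i$ is $G_i=(w_i,\psi_i,s_i(0))$. It may be random, and only its law needs to be known.

Fix $0<a\le1\le b$ with $a<b$, and a nonempty set $\mathcal E_0\subset\mathcal E$ of *unknown types*. Let $\mathcal P$ consist of all $\mu=(\mu_e)_{e\in\mathcal E_0}$ in which each $\mu_e$ is a probability measure on $[0,b]$ with mean at least $a$. For $e\in\mathcal E_0$, the rates $\theta_{i,e}\sim\mu_e$ are independent of each other and of the environment. For other types $\theta_{i,e}=1$. Heterogeneity with a known law can be placed in the environment.

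Let $N_\alpha(t)$ count the jumps of channel $\alpha$ up to time $t$. Given a function $\phi$ on $\mathcal S$ and vectors $z_e$, all with values in one Euclidean space, the mean-type signal is
$$
Y(t)=\frac1n\sum_{i=1}^n\Big\{\phi(s_i(0))+\sum_{e}z_eN_{i,e}(t)\Big\},\qquad m_\mu(t)=\mathbb E_\mu Y(t).\tag{2}
$$
If each jump of type $e$ changes $\phi$ by $z_e$, then $Y(t)=n^{-1}\sum_i\phi(s_i(t))$, as in [1]. Formula (2) also allows cumulative case counts and spike counts. We observe
$$y^\star(t_l)=Y(t_l)+\sigma n^{-1/2}\zeta_l,\qquad t_l=lT/q,\quad l=1,\dots,q,$$
where $\sigma\ge0$ and the $\zeta_l$ are standard Gaussian vectors, independent of each other and of the network. Put $\|f\|_q^2=q^{-1}\sum_l|f(t_l)|^2$.

**Problem 1 (Estimation from the mean).** The true $\mu$ lies in a given family $\mathcal F\subset\mathcal P$. The least-squares estimator is any measurable $\hat\mu\in\mathcal F$ with
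$$L_n(\hat\mu)\le\inf_{\nu\in\mathcal F}L_n(\nu)+\frac1n,\qquad L_n(\nu)=\|y^\star-m_\nu\|_q^2 .$$

This is the objective of [1], with the expected model curve in place of one simulated curve.

**Problem 2 (Comparison with complete observation).** A *target network* is any system (1) with $n'$ nodes and the same types and rate distribution $\mu$. Its *complete record* consists of its environment and the time and channel of every jump in $[0,T']$. Let $\mathsf P^{\rm full}_\mu$ be the law of this record and $\mathsf P^{\rm mean}_\mu$ the law of $y^\star$. Determine when Le Cam's deficiency [19]
$$\mathrm{Def}_{n,n'}(\mathcal F)=\inf_{\mathsf K}\sup_{\mu\in\mathcal F}\mathrm{TV}\big(\mathsf K\mathsf P^{\rm mean}_\mu,\ \mathsf P^{\rm full}_\mu\big)$$
tends to zero. The infimum is over Markov kernels, and $\mathrm{TV}$ takes values in $[0,1]$.

## III. Main Results

### A. Preliminary

Fix $D\ge1$ and $p\in(0,1]$. The following assumptions concern only the observed network.

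**Assumption 1 (No dominant node).** The $G_i$ are independent, $w_{i,U}=0$ for $|U|>D$, and the matrix $Q_{ij}=\mathbb E\sum_{U\ni j}w_{i,U}$ satisfies $\sum_iQ_{ij}\le D$ for every $j$.

**Assumption 2 (Visibility).** The vectors $z_e$, $e\in\mathcal E_0$, are linearly independent, and $n^{-1}\sum_i\mathbb EJ_{i,e}(s(0))\ge p$ for every $e\in\mathcal E_0$.

These conditions allow lattices, expanders, random directed graphs and complete graphs with weights $1/n$. The next one is needed only for sharp nonparametric bounds.

**Assumption 3 (Bounded in-degree).** Each $w_i$ is concentrated on a single set $\mathcal N_i$. With $\bar J_\alpha=\max_sJ_\alpha(s)$, every channel of unknown type satisfies $\mathbb P\{J_\alpha(s(0))=\bar J_\alpha\mid J_\alpha\}\ge p$.

The last inequality holds with $p=p_0^D$ if the initial states are independent of the connections and take every value with probability at least $p_0$.

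Constants $C,c$ may depend on $\mathcal E,(z_e),\phi,a,b,D,p,\sigma,T,T'$. They never depend on $n,n',q,\mu$, or otherwise on either network. For $\mu,\nu\in\mathcal P$, define
$$
\Delta_{e,k}=\int\theta^k\,\mathrm d(\mu_e-\nu_e),\qquad
\delta_k=\frac1{k!}\sum_{e\in\mathcal E_0}|\Delta_{e,k}|,\qquad
d(\mu,\nu)=\sum_{k\ge1}R^k\delta_k ,
$$
where $R=\max\{2,4b|\mathcal E|T'/a\}$. Moments determine measures on $[0,b]$, so $d$ is a bounded metric. Write $d_{>K}$ for the part of the sum with $k>K$.

**Lemma 1 (Fluctuation of the mean).** Under Assumption 1, $\mathbb E_\mu|Y(t)-m_\mu(t)|^2\le C/n$ for $t\le T$.

Appendix A gives the proof. Since $\|m_{\hat\mu}-m_\mu\|_q\le2\|y^\star-m_\mu\|_q+n^{-1/2}$, it follows that
$$\mathbb E_\mu\|m_{\hat\mu}-m_\mu\|_q^2\le C/n.\tag{3}$$

The next lemma describes what the mean sees.

**Lemma 2 (Triangular structure).** Under Assumptions 1 and 2, $f=m_\mu-m_\nu$ is an entire function $\sum_{k\ge1}f_kt^k$. There are constants $C_0$ and $\Gamma_K\ge1$, uniform in the same sense as $C$, such that
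$$|f_k|\le C_0^k\,d(\mu,\nu),\qquad \max_{k\le K}\delta_k\le\Gamma_K\max_{k\le K}|f_k|\qquad(k,K\ge1).\tag{4}$$
Under Assumption 3 one can take $\Gamma_K=C^K$.

*Proof.* **Step 1: expansion in words.** Let $\mathcal L_\alpha F(s)=J_\alpha(s)\{F(s^\alpha)-F(s)\}$. Given the environment and the rates, the generator is $\mathcal L=\sum_\alpha\theta_\alpha\mathcal L_\alpha$. Writing $z_{(i,e)}=z_e$, we have
$$m_\mu'(t)=\frac1n\sum_\alpha z_\alpha\,\mathbb E_\mu\big[\theta_\alpha(e^{t\mathcal L}J_\alpha)(s(0))\big].$$
For each $n$ the generator is uniformly bounded, so $m_\mu$ is entire. Also $f(0)=0$.

For a word $\mathbf w=(\alpha_1,\dots,\alpha_k)$ of channels, put $F_{\mathbf w}=\mathcal L_{\alpha_k}\cdots\mathcal L_{\alpha_2}J_{\alpha_1}$. The rates are independent of the environment, so
$$m_\mu^{(k)}(0)=\frac1n\sum_{\mathbf w}z_{\alpha_1}\,\mathbb E_\mu[\theta_{\alpha_1}\cdots\theta_{\alpha_k}]\ \mathbb EF_{\mathbf w}(s(0)).\tag{5}$$
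Because $J_\beta(s^\beta)=0$, every channel $\beta$ satisfies
$$\mathcal L_\beta^{\,l}F=(-J_\beta)^{l-1}\mathcal L_\beta F,\qquad \mathcal L_\beta^{\,l-1}J_\beta=(-1)^{l-1}J_\beta^{\,l}\qquad(l\ge1).\tag{6}$$
The words with only one distinct letter therefore contribute $(-1)^{k-1}\sum_{e\in\mathcal E_0}c_{e,k}\Delta_{e,k}z_e$ to $f^{(k)}(0)$, where
$$c_{e,k}=\frac1n\sum_v\mathbb EJ_{v,e}(s(0))^k\in[p^k,1]$$
by Jensen's inequality.

For any other word, the rate factor in (5) is a product of moments of orders below $k$. Changing these factors from $\mu$ to $\nu$ one at a time gives
$$\Big|k!f_k-(-1)^{k-1}\sum_{e\in\mathcal E_0}c_{e,k}\Delta_{e,k}z_e\Big|\le C\sum_{e\in\mathcal E_0}\sum_{j=1}^{k-1}b^{k-j}|\Delta_{e,j}|\,S_e(k,j).\tag{7}$$
Here $S_e(k,j)=n^{-1}\sum_v\sum_{\mathbf w}\mathbb E\|F_{\mathbf w}\|_\infty$, and the inner sum is over words of length $k$ in which $\beta=(v,e)$ occurs exactly $j$ times. Put $r=k-j\ge1$.

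**Step 2: general networks.** Expand the drive of each letter $\alpha_l=(i_l,e_l)$ as in (1), with sets $U_1,\dots,U_k$. The resulting term has norm at most $2^k\prod_lw_{i_l,U_l}$. It vanishes unless
$$i_l\in U_1\cup\dots\cup U_{l-1}\qquad\text{for all }l\ge2.\tag{8}$$
Fix the $j$ positions of $\beta$, and choose letters and sets from left to right. The $j-1$ repetitions of $\beta$ are forced. The first letter has at most $n|\mathcal E|$ values, and each of the other $r$ free letters has at most $kD|\mathcal E|$ values. At each position the weights of the sets sum to one. Hence
$$S_e(k,j)\le\binom kj2^k|\mathcal E|(kD|\mathcal E|)^r\le\frac{k!}{j!}\,|\mathcal E|\big(2e^{D|\mathcal E|}\big)^k .$$
By (7) and the linear independence of the $z_e$,
$$|f_k|\le C^k\sum_{j\le k}\delta_j,\qquad c\,p^k\delta_k\le|f_k|+C^k\sum_{j<k}\delta_j.$$
The first inequality gives the first part of (4). The second gives the rest by induction.

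**Step 3: bounded in-degree.** The factor $C^k$ in the last recursion would give only $\Gamma_K=C^{K^2}$. Under Assumption 3 we prove the stronger bound
$$S_e(k,j)\le\frac{k!}{j!}\,C^{\,k-j}\,\bar c_{e,j},\qquad \bar c_{e,j}=\frac1n\sum_v\mathbb E\bar J_{v,e}^{\,j}.\tag{9}$$
The occurrences of $\beta$ form at most $r+1$ runs. By (6), a run of length $l$ contributes a factor of at most $2\bar J_\beta^{\,l}$. Every other letter contributes at most $2$. Thus $\|F_{\mathbf w}\|_\infty\le2^{2r+1}\bar J_\beta^{\,j}$.

Fix $v$ and the positions of $\beta$, and delete all occurrences of $\beta$ except the first. The reduced word has length $r+1$, determines the original word, and still satisfies (8) with $U_l=\mathcal N_{i_l}$. Its first node lies in the set $\mathcal B_r(v)$ of nodes from which $v$ can be reached in at most $r$ steps $i\to i'\in\mathcal N_i$. For $l\ge2$, its $l$th letter has at most $(l-1)D|\mathcal E|$ values. There are therefore at most $|\mathcal B_r(v)|\,|\mathcal E|^{r+1}D^rr!$ reduced words.

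A shortest path to $v$ has distinct nodes and does not use $\mathcal N_v$. Hence $\mathcal B_r(v)$ is independent of $G_v$, and
$$\mathbb E|\mathcal B_r(v)|\le\sum_{l=0}^r\sum_i(Q^l)_{iv}\le(D+1)^r .$$
Since $\binom kjr!=k!/j!$, this proves (9).

Let $u_k=\sum_{e\in\mathcal E_0}\bar c_{e,k}|\Delta_{e,k}|/k!$. Assumption 3 gives $c_{e,k}\ge p\,\bar c_{e,k}$. By (7) and (9), for some $C_1\ge1$,
$$u_k\le C_1|f_k|+\sum_{j<k}C_1^{\,k-j}u_j.$$
Induction yields $u_k\le(2C_1)^k\max_{j\le k}|f_j|$. Finally, $\delta_k\le p^{-k}u_k$. ∎

The following lemma bounds what complete observation sees.

**Lemma 3 (Information in the complete record).** For every target network and all $\mu,\nu\in\mathcal P$,
$$\mathrm{KL}\big(\mathsf P^{\rm full}_\mu\,\|\,\mathsf P^{\rm full}_\nu\big)\le C\,n'\,d(\mu,\nu)^2 .$$

*Proof.* Condition on the environment, whose law does not depend on $\mu$. Let $A_\alpha(t)=\int_0^tJ_\alpha(s(u))\,\mathrm du\le T'$. Given the rates, the likelihood of the path up to time $t$ is $\prod_\alpha\theta_\alpha^{N_\alpha(t)}e^{-\theta_\alpha A_\alpha(t)}$ times a factor free of the rates. For a channel of unknown type $e$, define
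$$\Phi_\mu(N,A)=\int\theta^Ne^{-\theta A}\,\mathrm d\mu_e,\qquad \kappa_\mu(N,A)=\frac{\Phi_\mu(N+1,A)}{\Phi_\mu(N,A)} .$$
The likelihood factorizes, so the posterior mean of $\theta_\alpha$ given the past of the whole network is $\kappa_\mu(N_\alpha(t-),A_\alpha(t))$. The intensity of $N_\alpha$ in the observed filtration is therefore $\kappa_\mu J_\alpha$ [20].

Jensen's inequality gives $\Phi_\nu(N,A)\ge a^Ne^{-bT'}$. By Cauchy–Schwarz, $\kappa_\nu$ is nondecreasing in $N$, so $ae^{-bT'}\le\kappa_\nu\le b$. The same bounds hold for $\mu$. Along a path,
$$\log\Phi_\mu(N_\alpha(T'),A_\alpha(T'))=\int_0^{T'}\log\kappa_\mu\,\mathrm dN_\alpha-\int_0^{T'}\kappa_\mu J_\alpha\,\mathrm dt.$$
Summing over channels of unknown type and using $\log x\le x-1$, we obtain
$$\mathrm{KL}=\sum_\alpha\mathbb E_\mu\int_0^{T'}\!J_\alpha\Big(\kappa_\mu\log\frac{\kappa_\mu}{\kappa_\nu}-\kappa_\mu+\kappa_\nu\Big)\mathrm dt\le C\sum_\alpha\int_0^{T'}\!\mathbb E_\mu(\kappa_\mu-\kappa_\nu)^2\,\mathrm dt.\tag{10}$$

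Write $d=d(\mu,\nu)$ and $\Psi=\Phi_\mu-\Phi_\nu$. Since $|\Delta_{e,k}|\le d\,k!R^{-k}$ and $T'/R\le1/2$,
$$|\Psi(N,A)|\le d\sum_{l\ge0}\frac{(T')^l(N+l)!}{l!\,R^{N+l}}\le2d\,N!\,(2/R)^N .$$
It follows that
$$|\kappa_\mu-\kappa_\nu|=\frac{|\Psi(N+1,A)-\kappa_\mu\Psi(N,A)|}{\Phi_\nu(N,A)}\le Cd\,(N+1)!\Big(\frac2{aR}\Big)^N .$$

Between two jumps of type $e$, a node must make another jump to return to $\mathcal S_e$. Its total jump rate is at most $b|\mathcal E|$. With $\lambda=b|\mathcal E|T'$, this gives $\mathbb P\{N_\alpha(t)\ge N\}\le\lambda^{2N-1}/(2N-1)!$ for $N\ge1$. We have $((N+1)!)^2\le6\,(2N-1)!$ and $2\lambda/(aR)\le1/2$. Hence
$$\mathbb E_\mu(\kappa_\mu-\kappa_\nu)^2\le Cd^2\Big(1+\frac6\lambda\sum_{N\ge1}4^{-N}\Big).$$
Substitution into (10) proves the lemma. ∎

The last preliminary lemma passes from snapshots to Taylor coefficients. Appendix B gives the proof.

**Lemma 4 (Sampling).** Let $0<\tau\le T$, $L\ge1$ and $q\ge2LT/\tau$. For any function $f$ on $[0,T]$ and any polynomial $P(t)=\sum_{k=1}^LP_kt^k$,
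$$\sum_{k=1}^L|P_k|\tau^k\le22^L\Big(\sqrt{4LT/\tau}\,\|f\|_q+\sup_{[0,\tau]}|f-P|\Big).$$

### B. Identifiability from Mean-Type Observations

**Theorem 1 (Identifiability and stability).** Under Assumptions 1 and 2, if $m_\mu=m_\nu$ on a time interval of positive length, then $\mu=\nu$. Moreover, for each $K\ge1$ there are $\Lambda_K$ and $q_K$, independent of $n$, such that
$$d(\mu,\nu)\le\Lambda_K\|m_\mu-m_\nu\|_q+2d_{>K}(\mu,\nu)\tag{11}$$
for all $q\ge q_K$ and $\mu,\nu\in\mathcal P$. Under Assumption 3 one can take $\Lambda_K=C^K$ and $q_K=CK$.

*Proof.* The first claim follows from analyticity and (4).

For the second, put $d=d(\mu,\nu)$ and $\tau=\min\{1,T,1/(44C_0)\}$. Let $L\ge K$ be the least integer with $2^{L-1}\ge K\Gamma_K(R/\tau)^K$. By (4), the Taylor polynomial of $f=m_\mu-m_\nu$ of degree $L$ has error at most $44^{-L}d$ on $[0,\tau]$. For $q\ge q_K=2LT/\tau$, Lemmas 2 and 4 give
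$$d-d_{>K}\le K\Gamma_K(R/\tau)^K\sum_{k\le L}|f_k|\tau^k\le\tfrac12\,44^L\sqrt{4LT/\tau}\,\|f\|_q+\tfrac12d.$$
This is (11) with $\Lambda_K=44^L\sqrt{4LT/\tau}$. If $\Gamma_K=C^K$, then $L\le CK$. ∎

**Remark 1.** Linear independence cannot simply be dropped. Take independent two-state nodes with unit drives, a uniform initial state and both transitions unknown. The expected fraction in each state is $1/2$ whenever the two rate distributions coincide.

### C. Estimation in Analytic Hyperparameter Families

**Definition 1.** Let $\mathcal H\subset\mathbb R^h$ be compact. A family $\mathcal F=\{\mu_{\mathbf h}:\mathbf h\in\mathcal H\}\subset\mathcal P$ is *analytic* if its moments $M_{e,k}(\mathbf h)=\int\theta^k\mathrm d\mu_{\mathbf h,e}$ extend holomorphically to a common complex neighborhood of $\mathcal H$, on which $|M_{e,k}|\le B^k$ for some $B\ge1$.

An analytic family is *regular* if $\mathcal H$ is convex with nonempty interior, $\mathbf h\mapsto\mu_{\mathbf h}$ is injective, and the gradients of the moments span $\mathbb R^h$ at every point.

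Truncated exponential and Gamma families are analytic. So are finite mixtures, even when atoms collide or weights vanish. In this subsection constants may also depend on $\mathcal F$.

**Lemma 5 (Finite determinacy).** For an analytic family there is $K$ such that $d_{>K}(\mu,\nu)\le d(\mu,\nu)/4$ for all $\mu,\nu\in\mathcal F$.

Appendix C gives the proof.

**Theorem 2 (No loss of order for analytic families).** Let Assumptions 1 and 2 hold, and let $\mathcal F$ be analytic. There is $q_0$, independent of $n$, such that for all $q\ge q_0$, all $\mu\in\mathcal F$ and every target network,
$$\mathbb E_\mu d(\hat\mu,\mu)^2\le\frac Cn,\qquad \mathbb E_\mu\mathrm{KL}\big(\mathsf P^{\rm full}_\mu\|\mathsf P^{\rm full}_{\hat\mu}\big)\le C\frac{n'}n,\qquad \mathrm{Def}_{n,n'}(\mathcal F)\le C\sqrt{\frac{n'}n}.$$

For $n'=n$, the fitted model describes all $n$ trajectories jointly with a relative entropy that stays bounded as the network grows.

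*Proof.* Lemma 5 and (11) give $d(\mu,\nu)\le2\Lambda_K\|m_\mu-m_\nu\|_q$ on $\mathcal F$. The first bound follows from (3), and the second from Lemma 3.

For the third, use the kernel that computes $\hat\mu$ and simulates the target network from it. By convexity, its total variation error is at most $\mathbb E_\mu\mathrm{TV}(\mathsf P^{\rm full}_\mu,\mathsf P^{\rm full}_{\hat\mu})$. Apply Pinsker's and Jensen's inequalities. ∎

For lower bounds we use a standard pair of measures. Given $k\ge1$ and $0<x\le(b-a)/k$, let $\pi^+_{k,x}$ put mass $2^{1-k}\binom kj$ at $a+jx$ for even $j\in[0,k]$. Let $\pi^-_{k,x}$ do the same for odd $j$. Then
$$\int e^{-\theta u}\,\mathrm d(\pi^+_{k,x}-\pi^-_{k,x})=2e^{-au}\Big(\frac{1-e^{-xu}}2\Big)^k.\tag{12}$$
Forward differences of monomials are nonnegative on $[0,\infty)$, so the moment differences all have one sign. Taking $u=-R$ in (12) therefore gives the first of
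$$d(\pi^+_{k,x},\pi^-_{k,x})\le(Cx)^k,\qquad W_1(\pi^+_{k,x},\pi^-_{k,x})\ge x.\tag{13}$$
Here $W_1$ is the Wasserstein distance, and the second bound holds because the supports are $x$ apart.

**Corollary 1 (Optimality for every loss).** In the setting of Theorem 2, let $\varrho$ be a bounded metric on $\mathcal F$ and put $\Omega(u)=\sup\{\varrho(\mu,\nu):d(\mu,\nu)\le u\}$.

1. With probability at least $1-\eta$, $\varrho(\hat\mu,\mu)\le\Omega(C/\sqrt{\eta n})$. Every estimator based on a complete record of $n$ nodes has, for some $\mu$, error at least $\Omega(c/\sqrt n)/3$ with probability at least $1/4$.
2. For a regular family, $\mathbb E|\hat{\mathbf h}-\mathbf h|^2\le C/n$, where $\hat\mu=\mu_{\hat{\mathbf h}}$. This order is minimax optimal even for complete observation.
3. For one unknown type with at most $k_0$ atoms in $[a,b]$, both observation schemes have minimax $W_1$ rate $n^{-1/(4k_0-2)}$.

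*Proof.* The upper bound in part 1 is Markov's inequality. For the lower bound, choose $\mu,\nu$ with $d(\mu,\nu)\le c/\sqrt n$ and $\varrho(\mu,\nu)\ge\frac23\Omega(c/\sqrt n)$. For small $c$, Lemma 3 makes their complete-record laws at most $1/2$ apart in total variation. The two success events are disjoint, so the two failure probabilities sum to at least $1/2$.

For part 2, Cauchy's estimates give $d(\mu_{\mathbf h},\mu_{\mathbf g})\le C|\mathbf h-\mathbf g|$. Suppose the reverse inequality fails. Then $d(\mu_{\mathbf h_j},\mu_{\mathbf g_j})/|\mathbf h_j-\mathbf g_j|\to0$ along two convergent sequences, and injectivity forces their limits to agree. A limit point of $(\mathbf h_j-\mathbf g_j)/|\mathbf h_j-\mathbf g_j|$ is then orthogonal to every moment gradient, a contradiction. So $d$ is equivalent to the Euclidean metric.

For part 3, measures on a fixed interval with at most $k_0$ atoms, whose first $2k_0-1$ moments differ by at most $u$, have $W_1$ distance $O(u^{1/(2k_0-1)})$ [13, Section 3]. Together with (13) for $k=2k_0-1$, this gives $\Omega(u)\asymp u^{1/(2k_0-1)}$ as $u\to0$. ∎

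### D. Estimation without a Parametric Model

We now allow $\mathcal F=\mathcal P$. From here on $n\ge16$.

**Theorem 3 (Near-sufficiency of the mean).** Let Assumptions 1–3 hold and $q\ge C\ell_n$. For every $\mathcal F\subset\mathcal P$, every $\mu\in\mathcal F$ and every target network,
$$\mathbb E_\mu d(\hat\mu,\mu)^2\le\frac{e^{C\ell_n}}n,\qquad \mathbb E_\mu\mathrm{KL}\big(\mathsf P^{\rm full}_\mu\|\mathsf P^{\rm full}_{\hat\mu}\big)\le\frac{n'}n\,e^{C\ell_n},\qquad \mathrm{Def}_{n,n'}(\mathcal F)^2\le\frac{n'}n\,e^{C\ell_n}.$$
In particular, the deficiency tends to zero whenever $n'\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

*Proof.* Let $K$ be the least integer with $K!\ge\sqrt n$, so that $K\le C\ell_n$. For all $\mu,\nu\in\mathcal P$,
$$d_{>K}(\mu,\nu)\le|\mathcal E|\sum_{k>K}\frac{(Rb)^k}{k!}\le\frac{C^K}{\sqrt n}.$$
Theorem 1 gives $d(\hat\mu,\mu)\le C^K(\|m_{\hat\mu}-m_\mu\|_q+n^{-1/2})$, and (3) proves the first bound. The other two follow as in Theorem 2. ∎

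**Corollary 2 (Nonparametric minimax rate).** In the setting of Theorem 3, the minimax risk over $\mathcal P$ for the loss $\sum_eW_1(\hat\mu_e,\mu_e)$ has order $\log\log n/\log n$. This holds both for the snapshots and for a complete record of $n$ nodes. Least squares attains this order.

*Proof.* By Jackson's theorem, a 1-Lipschitz function on $[0,b]$ that vanishes at zero is within $C/k$ of a polynomial of degree $k$. This polynomial is bounded by $C$ on $[0,b]$, so its coefficients are at most $C^k$. Kantorovich duality gives
$$W_1(\hat\mu_e,\mu_e)\le C/k+C^kk!\,d(\hat\mu,\mu).$$
For $k=\lceil\ell_n/4\rceil$, the last term has expectation at most $n^{-1/4+o(1)}$.

For the lower bound, use (13) in one coordinate with $k=\lceil\ell_n\rceil$ and $x=(b-a)/k$. Then $d\le n^{-1+o(1)}$, and the two-point argument of Corollary 1 applies. It also covers the snapshots, which can be generated from the complete record of the observed network on $[0,T]$. ∎

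**Remark 2 (Approximate curves and an unknown initial law).** The estimator enters the proofs only through (3). That bound persists if $m_\nu$ is replaced in $L_n$ by any $\tilde m_\nu$ with $\mathbb E\sup_\nu\|\tilde m_\nu-m_\nu\|_q^2\le C/n$.

For example, suppose the initial states are i.i.d. and independent of the connections. Then $m_\nu$ is uniformly Lipschitz in their common law (Appendix A). That law can therefore be replaced by the observed initial frequencies without changing the bounds on $d(\hat\mu,\mu)$.

### E. Sharpness

The loss in Theorem 3 is unavoidable, even when the target is part of the observed network.

**Theorem 4 (Both orders are optimal).** Let $a=1$, $b=2$ and $T=T'=1$. In each case below there are networks satisfying Assumptions 1–3, with $D=1$ and $p=1/4$, for which the target formed by the first $n'\le n$ nodes has $\liminf_n\mathrm{Def}_{n,n'}(\mathcal P)\ge1/2$.

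1. $n'\ge ne^{-\ell_n/6}$, for any number of snapshots and any $\sigma\ge0$.
2. $q=o(\ell_n)$ and $n'\ge n^\varepsilon$ for a fixed $\varepsilon>0$.

*Proof.* Take $\mathcal S=\{0,1\}$, one type $0\to1$ with $z=1$, and $s_i(0)=0$. Let $J_i(s)=\xi_i\mathbf 1\{s_i=0\}$, where the $\xi_i\in\{1/4,1\}$ are i.i.d. For any $\mu,\nu$, the triangle inequality gives
$$2\,\mathrm{Def}_{n,n'}\ge\mathrm{TV}(\mathsf P_\mu^{\rm full},\mathsf P_\nu^{\rm full})-\mathrm{TV}(\mathsf P_\mu^{\rm mean},\mathsf P_\nu^{\rm mean}).$$
We construct pairs for which the first distance tends to one and the second to zero. Write $H(u)=\int e^{-\theta u}\mathrm d(\mu-\nu)$.

**Case 1.** Put
$$k=\lfloor\ell_n/4\rfloor,\qquad \mathbb P(\xi_i=1)=4^{-k},\qquad \gamma=3^k/\sqrt n,\qquad \eta=\gamma(2k)^k=n^{-1/4+o(1)}.$$
For large $n$ let $\mu=\pi^+_{k,1/k}$ and $\nu=(1-\eta)\pi^+_{k,1/k}+\eta\pi^-_{k,1/k}$. By (12), $H(u)=2\gamma e^{-u}\{k(1-e^{-u/k})\}^k$. Hence, for $0\le u\le1$,
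$$H(1)\ge2e^{-2}\gamma,\qquad |H(u)|\le2\gamma u^k,\qquad|H'(u)|\le4\gamma ku^{k-1}.$$

In the complete record, count the nodes that have $\xi_i=1$ and do not jump. The two success probabilities are at most $4^{-k}$ and differ by $4^{-k}H(1)$. Since $n'\ge2^{-k}n$ for large $n$, we have $n'4^{-k}\gamma^2\ge(9/8)^k\to\infty$. By Chebyshev's inequality, this count separates $\mu$ from $\nu$.

The whole curve $Y$ is a function of the $n$ i.i.d. jump times censored at time one, without the labels $\xi_i$. Their two survival functions differ by $4^{-k}H(t)+(1-4^{-k})H(t/4)$. So the densities on $[0,1]$ and the censoring probabilities differ by at most $8k\gamma4^{-k}$. All of them are at least $e^{-2}/4$. Bounding relative entropy by the $\chi^2$ divergence, the total relative entropy is at most
$$Cnk^2\gamma^216^{-k}=Ck^2(9/16)^k\to0.$$

**Case 2.** Take $\xi_i=1$, $x=1/(q+1)$, $t_0=0$, and
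$$H(u)=2^{-q}e^{-u}\prod_{l=0}^q\big(e^{-xu}-e^{-xt_l}\big).$$
Expanding the product shows that $H$ is the Laplace transform of a signed measure on $[1,2]$ with total mass zero and absolute mass at most two. Such a measure is a difference $\mu-\nu$ of probability measures on $[1,2]$.

Since $H(t_l)=0$ for every $l$, the snapshots have the same law under $\mu$ and $\nu$. However, $|H(1/(2q))|\ge(Cq)^{-2(q+1)}=n^{-o(1)}$. The number of target nodes that have jumped by time $1/(2q)$ therefore separates the two laws. ∎

## IV. Applications

We check the assumptions for continuous-time Markov versions of the two kinds of model simulated in [1].

### A. SIS Models

Let $s_i=1$ mean that node $i$ is infected. Use the infection drive $(1-s_i)\sum_{j\ne i}w_{ij}s_j$, with nonnegative weights whose rows are independent and sum to at most one. Let the initial states be i.i.d. Bernoulli$(p_0)$ with $0<p_0<1$, independent of the weights. Suppose that the recovery rates have a known bounded law, and observe the prevalence.

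Assumptions 1 and 2 hold if the expected column sums are bounded and the average expected row sum is bounded below. Assumption 3 also holds if the in-degree is bounded. In particular, suppose each node independently chooses ten equally weighted inputs uniformly at random. Then the assumptions hold with $D=11$ and $p=(1-p_0)p_0^{10}$, and the realized graph need not be known.

On such a network the prevalence is nearly sufficient for the entire distribution of infection rates. The truncated exponential family is regular, because the derivative of its mean in the rate parameter is minus its variance. Its hyperparameter is therefore estimated at rate $n^{-1/2}$.

If the recovery distribution is also unknown, record the cumulative number of infections as well. The vectors $z_{\rm inf}=(1,1)$ and $z_{\rm rec}=(-1,0)$ are independent, so the results apply to both distributions at once.

### B. Spiking Neuronal Networks

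Give each neuron finitely many voltage levels, an active state and a refractory state. Its voltage moves up and down at bounded rates determined by leakage and by a bounded number of presynaptic neurons. From voltage $V$ it enters the active state at rate $\theta_iF(V)$, where $F\not\equiv0$ is a known escape function with values in $[0,1]$.

Suppose the graph is fixed with bounded out-degree, and the initial states are i.i.d. with full support. Then Assumptions 1–3 hold for the cumulative population spike count. This count is therefore nearly sufficient for the distribution of the excitabilities $\theta_i$. Appendix D treats heterogeneous conductances observed through the mean voltage.

## V. Conclusion

For Markov networks with visible transitions, identifiability from the mean follows from the structure of the dynamics. Averaging costs at most a constant factor in population size for analytic hyperparameter families. For unrestricted distributions on networks of bounded in-degree, its worst-case cost is a factor $\exp\{\Theta(\log n/\log\log n)\}$.

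These results concern fixed horizons, a known law of the connections, and rates that are independent of the initial state. The constants can be large, and we do not analyze the cost of minimizing the objective. We have not proved Theorem 3 for dense networks, and hard-threshold neurons with continuous voltage are not covered.

## Appendix

### A. Proof of Lemma 1

Give node $i$ a Poisson process of rate $b|\mathcal E|$. Mark each point independently with a uniform type $e$, a set $U\sim w_i$ and a uniform $u\in[0,b]$. Channel $(i,e)$ fires at that point if $u<\theta_{i,e}\psi_{i,e,U}(s(t-))$. This constructs (1). Also give node $i$ a spare set $U_i\sim w_i$. Let $\omega_i$ collect $G_i$, the rates of node $i$, its marked process and $U_i$. The $\omega_i$ are independent.

The variable $nY(t)$ is the sum of three terms: $\sum_i\phi(s_i(0))$, a martingale, and the time integral of the drift $\sum_\alpha z_\alpha\theta_\alpha J_\alpha(s(\cdot))$. The first two have variance at most $Cn$. Fix $t\le T$ and put
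$$X_i=\sum_ez_e\theta_{i,e}\psi_{i,e,U_i}(s(t)).$$
The drift at time $t$ is obtained from $\sum_iX_i$ by averaging over the spare sets. It therefore suffices to show that $\operatorname{Var}\sum_iX_i\le Cn$.

A *chain* from $i$ is a sequence $i_1,\dots,i_l$ with $i_1\in U_i$, together with times $t\ge\tau_1>\dots>\tau_{l-1}$. For each $j<l$, node $i_j$ must have a point at time $\tau_j$ whose set contains $i_{j+1}$. Let $\mathcal C_i$ be the set of endpoints of chains, which includes $i$. Changing $\omega$ outside $\mathcal C_i(\omega)$ changes neither $\mathcal C_i$ nor $X_i$.

By erasing loops, we may assume that the nodes of a chain are distinct and that only $i_1$ can equal $i$. Put $\lambda=b|\mathcal E|T$. Independence and $Q_{ii}=1$ give, for every $v$,
$$\sum_i\mathbb P(v\in\mathcal C_i)\le\sum_{l\ge1}\frac{\lambda^{l-1}}{(l-1)!}\sum_i(Q^l)_{iv}\le De^{D\lambda}.\tag{14}$$

Let $\omega'$ be an independent copy of $\omega$. Let $\omega''$ equal $\omega$ on $\mathcal C_i(\omega)$ and $\omega'$ elsewhere. The event $\{\mathcal C_i=A\}$ depends only on $\omega_A$, so $\omega''$ has the law of $\omega$. Also $X_i(\omega'')=X_i(\omega)$, and $X_j(\omega'')=X_j(\omega')$ unless $\mathcal C_j(\omega')$ meets $\mathcal C_i(\omega)$. Thus
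$$|\operatorname{Cov}(X_i,X_j)|=\big|\mathbb E\langle X_i(\omega),X_j(\omega'')-X_j(\omega')\rangle\big|\le C\sum_v\mathbb P(v\in\mathcal C_i)\,\mathbb P(v\in\mathcal C_j).$$
Summing over $i,j$ and using (14) proves the lemma. ∎

For Remark 2, couple two initial laws at total variation distance $\varepsilon$, independently at each node. The sets $\mathcal C_i$ do not depend on the initial states, so $X_i$ changes with probability at most $\varepsilon\,\mathbb E|\mathcal C_i|$. By (14), the mean curve changes by at most $C\varepsilon$.

### B. Proof of Lemma 4

For $l=1,\dots,L$, the interval $((2l-1)\tau/(2L),\,l\tau/L]$ contains at least $q\tau/(4LT)$ observation times. One of them, $x_l$, satisfies $|f(x_l)|^2\le(4LT/\tau)\|f\|_q^2$. Put $x_0=0$, where $P$ vanishes. Then $|x_l-x_j|\ge|l-j|\tau/(2L)$ for all $l,j$.

The norm $\sum_k|P_k|\tau^k$ is submultiplicative, and each factor $t-x_j$ has norm at most $2\tau$. The $l$th Lagrange basis polynomial for $x_0,\dots,x_L$ therefore has norm at most $(4L)^L/\{l!(L-l)!\}$. These norms sum to at most $(8L)^L/L!\le22^L$. Finally, $|P(x_l)|\le|f(x_l)|+\sup_{[0,\tau]}|f-P|$ for $l\ge1$. ∎

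### C. Proof of Lemma 5

The required bound is a form of Cartan's theorem on ideals of holomorphic functions. We include a short argument.

The functions $F_{e,k}(\mathbf h,\mathbf g)=B^{-k}\{M_{e,k}(\mathbf h)-M_{e,k}(\mathbf g)\}$ are holomorphic and bounded by $2$ on a neighborhood $V$ of $\mathcal H\times\mathcal H$. Fix $x\in\mathcal H\times\mathcal H$. The ring of holomorphic germs at $x$ is Noetherian. Hence the ideal $I$ generated by all the $F_{e,k}$ is generated by those with $k\le K_x$, for some $K_x$.

For $c\in\ell^1$, put $F_c=\sum c_{e,k}F_{e,k}$. The degree-$N$ Taylor polynomials of elements of $I$ form a finite-dimensional space, which is closed. So $F_c\in I+\mathfrak m^{N+1}$ for every $N$, where $\mathfrak m$ is the maximal ideal. Krull's intersection theorem gives $F_c\in I$.

It follows that $\ell^1$ is the union, over integers $A\ge1$, of the sets
$$\Big\{c:\ |F_c(y)|\le A\sum_{e}\sum_{k\le K_x}|F_{e,k}(y)|\ \text{ for all }y\in V\text{ with }|y-x|<1/A\Big\}.$$
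These sets are closed, convex and symmetric. By Baire's theorem, one of them contains a ball about the origin. Near $x$, all the $|F_{e,k}|$ are thus bounded by one constant times this finite sum.

Compactness of $\mathcal H\times\mathcal H$ now gives $k!\,\delta_k\le CB^kd(\mu,\nu)$ for all $k$ and all $\mu,\nu\in\mathcal F$. Therefore $d_{>K}\le Cd\sum_{k>K}(RB)^k/k!$, which is at most $d/4$ for large $K$. ∎

### D. Smooth Conductance-Based Networks

The triangular argument also applies to differential equation networks of the kind considered in [1]. Let
$$\dot s_i=g_i^0(s)+\theta_ig_i^1(s),\qquad Y(t)=\frac1n\sum_i\phi(s_i(t)),$$
with $\phi$ real-valued and the $\theta_i$ i.i.d. on $[0,b]$. We assume the following.

- For a fixed compact convex set $\mathcal S$, the set $\mathcal S^n$ is forward invariant for all values of the rates.
- The fields at each node depend on at most $D$ nodes, and each node enters the fields of at most $D$ nodes.
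- For every order, the derivatives of $g_i^0,g_i^1,\phi$ up to that order are bounded uniformly in $i$ and $n$.
- The initial states are independent of each other and of the rates.

Put $\phi_i(s)=\phi(s_i)$ and $c_k=n^{-1}\sum_i\mathbb E[(g_i^1\cdot\nabla_i)^k\phi_i](s(0))$.

**Theorem 5.** Suppose that, for every $k$, $|c_k|$ is bounded away from zero uniformly in $n$. Then the mean curve on $[0,T]$ determines the rate distribution. For a regular analytic family with $W_1(\mu_{\mathbf h},\mu_{\mathbf g})\le C|\mathbf h-\mathbf g|$, least squares satisfies $\mathbb E|\hat{\mathbf h}-\mathbf h|^2\le C/n$ whenever $q\ge q_0$. Here $C$ and $q_0$ are independent of $n$.

*Proof.* Let $\mathcal L=\sum_i(g_i^0+\theta_ig_i^1)\cdot\nabla_i$, so that $m_\mu^{(k)}(t)=n^{-1}\sum_i\mathbb E(\mathcal L^k\phi_i)(s(t))$. The function $\mathcal L^k\phi_i$ is a polynomial of degree at most $k$ in the rates of boundedly many nodes. Its coefficients are bounded Lipschitz functions of boundedly many states. Its only pure $k$th power is $\theta_i^k$, with coefficient $(g_i^1\cdot\nabla_i)^k\phi_i$. For $f=m_\mu-m_\nu$ and moment differences $\Delta_k$, this gives
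$$|f^{(k)}(0)-c_k\Delta_k|\le C_k\sum_{j<k}|\Delta_j|.$$
Identifiability follows by induction.

Now take $\mu=\mu_{\mathbf h}$ and $\nu=\mu_{\mathbf g}$. The same induction, Lemma 5 and the metric equivalence in the proof of Corollary 1 give a fixed $K$ with $\max_{k\le K}|f_k|\ge c|\mathbf h-\mathbf g|$.

For two solutions, Gronwall's inequality gives
$$\sum_i|s_i(t)-s_i'(t)|\le C\sum_i\big(|s_i(0)-s_i'(0)|+|\theta_i-\theta_i'|\big).$$
The Efron–Stein inequality then yields $\operatorname{Var}Y(t)\le C/n$, so (3) holds. Coupling the rates optimally at each node yields $|f^{(K+1)}|\le C|\mathbf h-\mathbf g|$ on $[0,T]$. For $\tau\le\min\{1,T\}$ and $q\ge2KT/\tau$, Lemma 4 with $L=K$ gives
$$c\tau^K|\mathbf h-\mathbf g|\le22^K\big(\sqrt{4KT/\tau}\,\|f\|_q+C\tau^{K+1}|\mathbf h-\mathbf g|\big).$$
For a small fixed $\tau$, the last term can be absorbed into the left side. Now apply (3). ∎

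For a synaptic current $\theta_iJ_i(V_u-V_i)$, where $J_i\ge0$ does not depend on $V_i$, and for the mean voltage as observation,
$$(g_i^1\cdot\nabla_i)^kV_i=(-1)^{k-1}J_i^k(V_u-V_i).$$
Suppose the initial voltages lie at least $p$ below the reversal potential $V_u$, and the mean initial synaptic activation is at least $p$. Then $|c_k|\ge p^{k+1}$, so the mean voltage identifies the whole conductance distribution.
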